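\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}

\begin{document}
\title{Rigidity of the Brownian Exit Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boudabra recently compared planar domains by transporting the joint law of the Brownian exit position and exit time. He computed the least cost for homothetic domains and the greatest cost for discs. In both cases the extremal plan moves position and time separately. We show that, up to rotations and reflections, these are the only such plans between simply connected domains of finite area. The reason is that the copula of the exit pair, which forgets both marginals, determines the domain up to dilation. No boundary regularity is assumed. For normalized domains of bounded area, convergence of the copulas is therefore equivalent to $p$-Brownian convergence.
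\end{abstract}

\tableofcontents

\section{Preliminaries}

Let $(Z_t)_{t\ge0}$ be a standard planar Brownian motion started at $0$, and let $\tau_U$ be its exit time from a domain $U\ni0$. Boudabra, Becher and Haggui \cite{BBH} proposed to compare domains through the exit pair $(Z_{\tau_U},\tau_U)$. Boudabra \cite{B} then studied the costs
\[
\Lambda_p(U,V)^p=\inf\E\big(|\xi-\xi'|^p+|\theta-\theta'|^{p/2}\big),\qquad
\Phi_p(U,V)^p=\sup\E\big(|\xi-\xi'|^p+|\theta-\theta'|^{p/2}\big),
\]
where $(\xi,\theta),(\xi',\theta')$ runs over the couplings of the two exit pairs. For $p\ge1$, $\Lambda_p$ is a distance on simply connected domains with $\E(\tau_U^{p/2})<\infty$, and it metrizes $p$-Brownian convergence \cite[Theorem 9]{B}.

For $p\ge2$, that paper gives two exact values: $\Lambda_p(U,\lambda U)$ in Theorem 16 and $\Phi_p(\D,\lambda\D)$ in Proposition 18. Both computations succeed because the extremal plan sends positions to positions and times to times, so that the two parts of the cost can be optimized separately. We ask which other pairs of domains admit such a plan. Equivalently, how much of a domain is recorded in the dependence between exit position and exit time, once both marginals are discarded?

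Let $\mathcal F$ be the class of simply connected domains of finite area containing $0$. For $U\in\mathcal F$, let $f:\D\to U$ be the conformal map with $f(0)=0$ and $f'(0)>0$. The prime end of exit,
\[
\zeta_U:=\lim_{t\uparrow\tau_U}f^{-1}(Z_t),
\]
has the uniform law $\sigma$ on $\T=\partial\D$, and $Z_{\tau_U}=f(\zeta_U)$ almost surely. Put $F_U(t)=\Pb(\tau_U\le t)$. Since $1\in L^2(U)$ and the Dirichlet heat semigroup is analytic, $F_U$ is real analytic on $(0,\infty)$. Hence it is an increasing homeomorphism onto $(0,1)$.

\begin{defn}
The \emph{exit copula} $\mathcal C_U$ is the law of $(\zeta_U,F_U(\tau_U))$ on $\T\times[0,1]$.
\end{defn}

Both marginals of $\mathcal C_U$ are uniform, whatever the domain.

\begin{defn}
A \emph{separated transport} from $U$ to $V$ is a pair of homeomorphisms $S$ of $\T$ and $T$ of $(0,\infty)$ such that
\[
\big(S(\zeta_U),T(\tau_U)\big)\sim(\zeta_V,\tau_V).
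\]
\end{defn}

For Jordan domains, $S$ amounts to an arbitrary homeomorphism $\partial U\to\partial V$.

The closest earlier result is Pitt's solution \cite{Pitt} of a problem of McKean: a bounded domain in $\mathbb R^N$ whose exit position and exit time are independent is essentially a ball centred at the starting point. This identifies the domains having one particular copula, the product measure. For simply connected planar domains we treat every copula, a problem which to our knowledge has not been considered. Other inverse problems for Brownian exits use the numerical values of the times \cite{BC,KL} or of the positions \cite{MM}. These are exactly the data that the copula discards.

Throughout, $U,V\in\mathcal F$ have normalized conformal maps $f,g$. Integrals against the area measure $dA$ are over $\D$ unless indicated otherwise, and
\[
G(z)=\frac1\pi\log\frac1{|z|}.
\]
Constants $C$ may depend on the domains. We use the Koebe distortion theorem \cite{Pom}, Schilder's theorem \cite{DZ}, the parabolic Harnack inequality and standard estimates for the Poisson equation \cite{GT}. The main arguments are given in the body of the paper. Statements marked $\dagger$ are proved in Section \ref{sec:proofs}.

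\section{The exit copula and separated transports}

Our main result is the following. Its proof is completed in Section \ref{sec:small}.

\begin{thm}\label{main}
Let $U,V\in\mathcal F$. Then $\mathcal C_U=\mathcal C_V$ if and only if $V=\lambda U$ for some $\lambda>0$.
\end{thm}

It shows that the two plans of \cite{B} are essentially the only separated ones.

\begin{thm}\label{class}
Let $(S,T)$ be a separated transport from $U$ to $V$. Then $S$ is the restriction of a rotation or reflection $O$ fixing $0$.
\begin{enumerate}
\item If $T$ is increasing, then $V=\lambda\,O(U)$ and $T(t)=\lambda^2t$ for some $\lambda>0$.
\item If $T$ is decreasing, then $U$ and $V$ are discs centred at $0$.
\end{enumerate}
\end{thm}

\begin{proof}
The homeomorphism $S$ preserves $\sigma$, so it is an isometry $O$ of $\T$. Since $(\zeta_{O(U)},\tau_{O(U)})\sim(O\zeta_U,\tau_U)$, we may replace $U$ by $O(U)$ and assume that $S$ is the identity. If $T$ increases, then $F_V\circ T=F_U$. The copulas therefore agree, and Theorem \ref{main} gives the first assertion.

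If $T$ decreases, then for every Borel set $A\subset\T$,
\begin{equation}\label{flip}
\Pb(\zeta_U\in A\mid\tau_U\le t)=\Pb(\zeta_V\in A\mid\tau_V\ge T(t)).
\end{equation}
Let $t\to0$. The Dirichlet spectrum of $V$ is discrete, so the right side tends to $\int_Vk\varphi/\int_V\varphi$. Here $\varphi>0$ is the ground state and $k$ is the harmonic measure of $A$. This limit is positive if $\sigma(A)>0$.

Take $A=\{|f|>R_0+\varepsilon\}$, where $R_0=\operatorname{dist}(0,\partial U)$. Consider a path that runs almost to a nearest boundary point and makes a small self-crossing loop around it. Every nearby path leaves $U$, by simple connectivity. Schilder's theorem thus gives
\[
\Pb(\tau_U\le t)\ge e^{-(R_0^2+o(1))/2t},\qquad
\Pb(\zeta_U\in A,\ \tau_U\le t)\le e^{-((R_0+\varepsilon)^2+o(1))/2t}.
\]
So the left side of \eqref{flip} tends to $0$, and $\sigma(A)=0$. Hence $|f|\le R_0$ almost everywhere on $\T$. As $f\in\mathbf H^2(\D)$, we get $U=D(0,R_0)$. The same argument applies to $V$.
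\end{proof}

\begin{cor}
Let $p>2$, and consider a coupling of $(\zeta_U,\tau_U)$ and $(\zeta_V,\tau_V)$ in which $\zeta_V=S(\zeta_U)$ for a homeomorphism $S$. If it minimizes $\E|\tau_U-\tau_V|^{p/2}$ among all couplings of the exit times, then $V=\lambda\,O(U)$ as above. If it maximizes this quantity, then both domains are discs centred at $0$.
\end{cor}

\begin{proof}
The function $|x|^{p/2}$ is strictly convex. So the only minimizer is the monotone quantile coupling, and the only maximizer is the anti-monotone one. In either case we have a separated transport.
\end{proof}

\begin{cor}\label{conv}
$\dagger$ Let $p\ge1$. Let $U_n,U\in\mathcal F$ have uniformly bounded areas and conformal radius $1$ at the origin. Then
\[
\Lambda_p(U_n,U)\to0\quad\Longleftrightarrow\quad\mathcal C_{U_n}\to\mathcal C_U\ \text{weakly}.
\]
\end{cor}

Equality of the copulas means that
\begin{equation}\label{clock}
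(\zeta_U,T(\tau_U))\sim(\zeta_V,\tau_V),\qquad T:=F_V^{-1}\circ F_U.
\end{equation}
The difficulty in Theorem \ref{main} is that the change of clock $T$ is unknown. A monotonicity argument settles the case of linear $T$. We then show that a nonlinear $T$ would force $f$ and $g$ to be $C^1$ up to the boundary. For such maps, the domain can be read off from the copula at small times.

\section{Linear changes of clock}

Let $q^U_t(x,y)$ be the transition density of Brownian motion killed on leaving $U$. For $z\in\D$ put
\[
q_t(z)=q_t^U(0,f(z)),\qquad r_t(z)=\frac{q_t(z)}{G(z)},
\]
with $r_t(0)=0$. Conformal invariance gives $\int_0^\infty q_t\,dt=G$. If $k$ is bounded and harmonic in $\D$, the martingale property gives
\begin{equation}\label{mart}
\E\big(k(\zeta_U);\,\tau_U>t\big)=\int k\,q_t\,|f'|^2\,dA=\int k\,r_t\,|f'|^2\,G\,dA.
\end{equation}

The next proposition collects facts close to the classical theory of conditioned Brownian motion in domains of finite area \cite{CM,BD,GMV}.

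\begin{prop}\label{dens}
$\dagger$ Let $U\in\mathcal F$.
\begin{enumerate}
\item The function $(t,z)\mapsto r_t(z)$ extends continuously to $(0,\infty)\times\overline\D$, and it is bounded on $(0,\infty)\times\{\frac12\le|z|\le1\}$. The law of $(\zeta_U,\tau_U)$ is $r_t(\zeta)\,d\sigma(\zeta)\,dt$.
\item For all large $t$, we have $\min_\T r_t>0$.
\item If $(1-|z|)|f'(z)|^2$ is bounded, then each $r_t$ is H\"older continuous of order $\frac12$ on $\{\frac12\le|z|\le1\}$.
\end{enumerate}
\end{prop}

When the clock is known, one conditional moment already determines the domain.

\begin{thm}\label{mean}
Let $U,V\in\mathcal F$. If $\E(\tau_U\mid\zeta_U=\zeta)=\E(\tau_V\mid\zeta_V=\zeta)$ for almost every $\zeta\in\T$, then $U=V$.
\end{thm}

\begin{proof}
Integrating \eqref{mart} in $t$ for both domains gives
\[
\int k\,\big(|f'|^2-|g'|^2\big)\,G\,dA=0
\]
for every bounded harmonic $k$. The function $h=\log|f'/g'|$ is harmonic, and $|h(z)|\le C\log\frac2{1-|z|}$ by the distortion theorem. Take $k(z)=h(sz)$ and let $s\uparrow1$. The areas are finite, so dominated convergence gives
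\[
\int\big(\log|f'|-\log|g'|\big)\big(|f'|^2-|g'|^2\big)\,G\,dA=0.
\]
The integrand is nonnegative, so $|f'|=|g'|$. The normalization yields $f=g$.
\end{proof}

Orthogonality to harmonic functions is also used in the recovery of sound speeds \cite{LU}. Here it suffices because the difference of the two densities has the sign of a harmonic function.

\section{Nonlinear changes of clock}

The idea of this section is that a fine irregularity of the boundary acts on the conditional law of the exit time like a small translation. A nonlinear clock does not preserve translations, so it leaves no room for such irregularities. The conclusion is in the spirit of regularity theorems for non-scattering obstacles \cite{CV,SS}, although the proof is different.

\begin{thm}\label{reg}
Suppose that \eqref{clock} holds and that $T$ is not of the form $t\mapsto ct$. Then $f'$ and $g'$ extend continuously to $\overline\D$.
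\end{thm}

\begin{proof}
\emph{Step 1: comparison of two times.} By Proposition \ref{dens}, $F_U'$ and $F_V'$ are positive at large times. So $T$ is smooth there, with $T'>0$. Suppose that $T(t)=ct+b$ for large $t$. By analyticity, $F_U(t)=F_V(ct+b)$ for all $t>\max(0,-b/c)$. Letting $t$ decrease to this endpoint forces $b=0$, contrary to the hypothesis. Hence there are arbitrarily large $t_1,t_2$ with $T'(t_1)\ne T'(t_2)$.

Fix such times, and put $u_j=r^U_{t_j}$ and $v_j=r^V_{T(t_j)}$. Equating densities in \eqref{clock} gives
\[
u_j=T'(t_j)\,v_j>0\quad\text{on }\T.
\]
On the other hand, \eqref{mart} gives
\[
\int k\,\big(u_j|f'|^2-v_j|g'|^2\big)\,G\,dA=0.
\]
By dilating $k$ and using dominated convergence, this identity extends to every holomorphic $k$ with $(1-|z|)|k(z)|$ bounded.

Let $\omega$ be a positive, increasing, concave function with $\omega(0+)=0$ such that
\[
|u_j(z)-u_j(\zeta)|+|v_j(z)-v_j(\zeta)|\le\omega(|z-\zeta|)\qquad(z\in\overline\D,\ \zeta\in\T,\ j=1,2).
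\]
Freezing $u_j$ and $v_j$ at $\zeta$ bounds $T'(t_j)\int k|f'|^2G\,dA-\int k|g'|^2G\,dA$ for $j=1,2$. Since $T'(t_1)\ne T'(t_2)$, we obtain, for every $\zeta\in\T$,
\begin{equation}\label{freeze}
\Big|\int k|f'|^2G\,dA\Big|+\Big|\int k|g'|^2G\,dA\Big|
\le C\int|k|\,\omega(|z-\zeta|)\big(|f'|^2+|g'|^2\big)G\,dA.
\end{equation}

\emph{Step 2: a gain for the sixth derivative.} For $0<y<1$ put
\[
N(y)=\max_{|z|\le1-y}\big(|f'|+|g'|\big),\qquad d(y)=\sup_{0<s\le y}sN(s).
\]
The function $d$ is bounded, because the areas are finite. Moreover
\begin{equation}\label{size}
|f'(z)|+|g'(z)|\le\frac{d(y)}{\min(y,1-|z|)}\qquad(z\in\D).
\end{equation}
We claim that, for small $y$ and $|a|=1-y$,
\begin{equation}\label{gain}
y^6\big(|f^{(6)}(a)|+|g^{(6)}(a)|\big)\le C\,\omega(y)^{1/5}\,d(y).
\end{equation}
By symmetry it is enough to treat $f$. Since $\int|z|^{2n}G\,dA=\frac1{2(n+1)^2}$, the function
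\[
K(z)=\frac{\partial^5}{\partial\bar a^5}\,\frac{2(1+\bar az)}{(1-\bar az)^3}
\qquad\text{satisfies}\qquad
\int K\,\overline{f'}\,G\,dA=\overline{f^{(6)}(a)}.
\]
Set
\[
R=\frac{|1-\bar az|}{y},\qquad\eta=\frac{1-|z|}{y},\qquad L=\log\frac{f'(z)}{f'(a)},\quad L(a)=0.
\]
Then $R\ge\max(1,\eta)$ and $|K|\le Cy^{-8}R^{-8}$. The distortion theorem, applied at $a$, gives
\begin{equation}\label{koebe}
|L|\le C\Big(1+\log\frac{R^2}\eta\Big),\qquad|e^{-L}|\le C\,\frac{R^4}{\eta}.
\end{equation}

We apply \eqref{freeze} with $\zeta=a/|a|$ and $k=Ke^{\varepsilon L}/f'$, where $0<\varepsilon\le\varepsilon_0$ and $\varepsilon_0$ is a small absolute constant. This choice is admissible, since \eqref{koebe} gives
\begin{equation}\label{kbound}
(1-|z|)|k(z)|\le\frac{C}{y^7|f'(a)|}\,R^{-4}\min(1,\eta)^\varepsilon.
\end{equation}
In the upper bounds below we may replace $G$ by $C(1-|z|)$. Indeed, the singularity of $G$ is integrable, and $R,\eta,|f'|,|g'|$ vary by bounded factors on $\{|z|\le\frac34\}$.

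First consider the left side of \eqref{freeze}. For small $\varepsilon_0$, \eqref{koebe} gives $|e^{\varepsilon L}-1|\le C\varepsilon R\eta^{-1/2}$. By \eqref{size}, $(1-|z|)|f'|\le R\,d(y)$. Hence
\begin{equation}\label{left}
\Big|\int k|f'|^2G\,dA-\overline{f^{(6)}(a)}\Big|
\le\frac{C\varepsilon\,d(y)}{y^8}\int R^{-6}\eta^{-1/2}\,dA\le\frac{C\varepsilon\,d(y)}{y^6}.
\end{equation}

For the right side, let $B_{il}=\{z\in\D:R\le2^i,\ \eta\ge2^{-l}\}$ for $i,l\ge0$. A point of $B_{il}$ can be joined to $a$ by moving radially into $\{|z|\le1-y\}$ and then along a segment of length at most $C2^iy$. By \eqref{size}, the sets $f(B_{il})$ and $g(B_{il})$ have diameter at most $C(2^i+l)d(y)$. Univalence then gives
\[
\int_{B_{il}}\big(|f'|^2+|g'|^2\big)\,dA\le C(2^i+l)^2d(y)^2.
\]
Also $\omega(|z-\zeta|)\le\omega(2Ry)\le2R\,\omega(y)$ by concavity. Together with \eqref{kbound}, this bounds the right side of \eqref{freeze} by
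\begin{equation}\label{right}
\frac{C\omega(y)d(y)^2}{y^7|f'(a)|}\sum_{i,l\ge0}2^{-3i-\varepsilon l}(2^i+l)^2
\le\frac{C\omega(y)d(y)^2}{\varepsilon^3y^7|f'(a)|}.
\end{equation}

Put $X=y^6|f^{(6)}(a)|$. The distortion theorem and Cauchy's estimate give $X\le Cy|f'(a)|$. So \eqref{left} and \eqref{right} imply
\[
X^2\le C\varepsilon\,d(y)X+C\varepsilon^{-3}\omega(y)\,d(y)^2.
\]
Taking $\varepsilon=\omega(y)^{1/5}$ proves \eqref{gain}.

\emph{Step 3: two applications of the gain.} Taylor's formula for $f'$ and $g'$ along radii gives, for $y\le y_0$ with $y_0$ small,
\[
N(y)\le C(y_0)+C\,\omega(y_0)^{1/5}\int_y^{y_0}\frac{d(s)}{s^2}\,ds,
\]
where the second constant does not depend on $y_0$. Let $\alpha=\frac{19}{20}$. For $\delta>0$, the number $b_\delta=\sup_{s\le y_0}d(s)(s+\delta)^{-\alpha}$ is finite, and
\[
yN(y)\le\big(C(y_0)+C\omega(y_0)^{1/5}b_\delta\big)(y+\delta)^\alpha.
\]
The right side increases with $y$, so it also bounds $d(y)$. Choose $y_0$ with $C\omega(y_0)^{1/5}\le\frac12$. Then $b_\delta\le2C(y_0)$, and letting $\delta\to0$ gives $d(y)\le Cy^{19/20}$.

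Now part 3 of Proposition \ref{dens} applies, so we may take $\omega(s)=C\sqrt s$. With this choice, \eqref{gain} becomes
\[
|f^{(6)}(a)|+|g^{(6)}(a)|\le Cy^{-5+1/20}.
\]
Four integrations give $|f''|+|g''|\le C(1-|z|)^{-19/20}$. This is integrable along radii, so $f'$ and $g'$ extend continuously to $\overline\D$.
\end{proof}

\section{Small times and the visible boundary}\label{sec:small}

Assume now that $f'$ is continuous on $\overline\D$. The boundary may still have cusps and may touch itself. If $\zeta\in\T$ and $f'(\zeta)\ne0$, then $f$ extends to a $C^1$ diffeomorphism near $\zeta$. It maps the nearby part of $\D$ onto one side of a $C^1$ arc, which we call the \emph{local side} of $U$ at $\zeta$.

Define the inner distance and the angular density by
\[
\rho(z)=\inf_\gamma\int_\gamma|f'|\,|dz|,\qquad
\kappa(\zeta)=\Re\frac{\zeta f'(\zeta)}{f(\zeta)},
\]
where $\gamma$ joins $0$ to $z$ in $\D$. The function $\rho$ extends to a Lipschitz function on $\overline\D$, with $\rho\ge|f|$ and $|\nabla\rho|\le|f'|$ almost everywhere. The function $\kappa$ is the derivative of $\arg f$ along $\T$.

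Let $\Theta$ be the set of regular values of the $C^1$ map $f/|f|:\T\to\T$. It is open, and it has full measure by Sard's theorem. For $u\in\Theta$, let $\ell(u)u$ be the first boundary point on the ray of direction $u$. This point has finitely many preimages on $\T$. Hence $f^{-1}(su)$ converges to one of them, say $\zeta(u)$, as $s\uparrow\ell(u)$.

We have $\kappa(\zeta(u))\ne0$, so the ray meets the boundary arc transversally. It arrives from the local side, so $\kappa(\zeta(u))>0$. Neighbouring rays first meet $\partial U$ on the same arc. Thus $u\mapsto\zeta(u)$ is a $C^1$ inverse branch of $f/|f|$. Consequently the \emph{visible set} $E=\zeta(\Theta)$ is open, and
\begin{equation}\label{angle}
\rho=|f|\ \text{ and }\ \kappa>0\ \text{ on }E,\qquad\int_E\kappa\,d\sigma=1.
\end{equation}

The conditional distribution function and Laplace transform of $\tau_U$ given $\zeta_U=\zeta$ are
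\[
H_t(\zeta)=\int_0^tr_s(\zeta)\,ds,\qquad\psi_\nu(\zeta)=\int_0^\infty e^{-\nu^2t/2}r_t(\zeta)\,dt.
\]
The next two propositions distinguish light from shadow. This distinction is classical for smooth obstacles \cite{Hsu}. The second proof uses Agmon's weighted energy identity \cite{Ag}.

\begin{prop}\label{light}
$\dagger$ For every $\zeta\in E$,
\[
\lim_{t\to0}e^{\rho(\zeta)^2/2t}H_t(\zeta)=2\kappa(\zeta).
\]
\end{prop}

\begin{prop}\label{shadow}
$\dagger$ As $\nu\to\infty$,
\[
\int_\T e^{2\nu\rho}\psi_\nu^2\,d\sigma=O(\nu),\qquad
\int_{\T\setminus E}e^{2\nu\rho}\psi_\nu^2\,d\sigma=o(\nu).
\]
\end{prop}

We also need a form of Varadhan's asymptotics \cite{Var}.

\begin{cor}\label{ldp}
For every nonempty open set $A\subset\T$,
\[
\lim_{t\to0}\,-2t\log\Pb(\zeta_U\in A,\ \tau_U\le t)=\inf_A\rho^2.
\]
\end{cor}

\begin{proof}
Put $\rho_A=\inf_A\rho>0$. By Proposition \ref{shadow}, the probability is at most
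\[
e^{\nu^2t/2}\int_A\psi_\nu\,d\sigma\le C\sqrt\nu\,e^{\nu^2t/2-\nu\rho_A}.
\]
Taking $\nu=\rho_A/t$ gives one inequality.

For the other, choose $\zeta\in A$ with $f'(\zeta)\ne0$. Such points are dense. There is a polygonal path of length at most $\rho(\zeta)+\varepsilon$ that runs in $U$ from $0$ to the local side at $\zeta$ and then crosses the boundary arc transversally. Every path uniformly close to it exits through $A$. Schilder's lower bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Brownian scaling gives $\mathcal C_{\lambda U}=\mathcal C_U$. Conversely, assume \eqref{clock}. If $T$ is linear, we dilate $V$ to make $T$ the identity and apply Theorem \ref{mean}. Otherwise, Theorem \ref{reg} shows that the results of this section apply to both domains.

\emph{Step 1: the inner distances agree.} By Corollary \ref{ldp} with $A=\T$, the ratio $T(t)/t$ has a finite positive limit as $t\to0$. Dilate $V$ so that this limit is $1$. The same corollary, applied to small arcs, gives $\rho_U=\rho_V=:\rho$ on $\T$.

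By \eqref{clock} and continuity, $H^V_{T(t)}=H^U_t$ on $\T$. Hence
\begin{equation}\label{order}
H_t^V\ge H_t^U\quad\text{on }\T,\qquad\text{for all }t\in\mathcal T:=\{t:T(t)\le t\}.
\end{equation}
If $t\notin\mathcal T$, then $T^{-1}(t)\le t$. So, after exchanging $U$ and $V$ if necessary, there are $t_n\to0$ such that $\mathcal T_n=\mathcal T\cap[t_n,2t_n]$ has measure at least $t_n/2$.

\emph{Step 2: almost every point of $E_U$ lies in $E_V$.} Put
\[
I_n=\Big[\frac{\min_\T\rho}{2t_n},\ \frac{2\max_\T\rho}{t_n}\Big],\qquad
J_n(\zeta)=\int_{I_n}\nu^{-1/2}e^{\nu\rho(\zeta)}\psi^V_\nu(\zeta)\,\frac{d\nu}\nu.
\]
Proposition \ref{shadow} and the Cauchy--Schwarz inequality give $\int_{\T\setminus E_V}J_n\,d\sigma\to0$.

Now fix $\zeta\in E_U$. Since $\psi^V_\nu=\frac{\nu^2}2\int_0^\infty e^{-\nu^2t/2}H^V_t\,dt$, Proposition \ref{light} and \eqref{order} give, for large $n$,
\[
J_n(\zeta)\ge\frac{\kappa_U(\zeta)}2\int_{\mathcal T_n}\int_{I_n}\nu^{1/2}e^{-t(\nu-\rho(\zeta)/t)^2/2}\,d\nu\,dt.
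\]
Keeping only the range $0\le\nu-\rho(\zeta)/t\le t^{-1/2}$, we get
\[
J_n(\zeta)\ge\frac{\kappa_U(\zeta)\sqrt{\rho(\zeta)}}{2\sqrt e}\int_{\mathcal T_n}\frac{dt}t
\ge\frac{\kappa_U(\zeta)\sqrt{\rho(\zeta)}}{8\sqrt e}>0.
\]
Fatou's lemma shows that $\sigma(E_U\setminus E_V)=0$.

\emph{Step 3: the angles agree.} On $E_U\cap E_V$, Proposition \ref{light} and \eqref{order} give $\kappa_V\ge\kappa_U$. By \eqref{angle} and Step 2,
\[
1=\int_{E_U\cap E_V}\kappa_U\,d\sigma\le\int_{E_U\cap E_V}\kappa_V\,d\sigma\le1.
\]
So $\kappa_U=\kappa_V$ on the nonempty open set $E_U\cap E_V$. On this set we also have $|f|=\rho=|g|$. Therefore $f/g$ is constant on an arc of $\T$. It is holomorphic in $\D$ and continuous on $\overline\D$, so it is constant. The normalization gives $f=g$.
\end{proof}

\section{Remaining Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{dens}]
For fixed $z$, the function $(t,x)\mapsto q^U_t(x,f(z))$ is a nonnegative solution of the heat equation near $x=0$. Harnack's inequality and interior derivative estimates give
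\begin{equation}\label{harn}
q_t+|\partial_tq_t|\le C\int_{t+1}^{t+2}q_s\,ds\le CG,
\end{equation}
locally uniformly in $t>0$. If $|z|\ge\frac12$, this function, extended by $0$ to $t\le0$, solves the heat equation on $\mathbb R\times f(\frac14\D)$. For such $z$, the constant in \eqref{harn} is therefore independent of $t$. For the same reason,
\begin{equation}\label{harn2}
r_s(z)\le C(t_0,t)\,r_t(z)\qquad(0<s\le t_0<t,\ |z|\ge\tfrac12).
\end{equation}

Let
\[
G(z,w)=\frac1{2\pi}\log\Big(1+\frac{(1-|z|^2)(1-|w|^2)}{|z-w|^2}\Big)
\]
be the Green function of $\D$. The Markov property gives $\int_t^\infty q_s(z)\,ds=\int G(z,\cdot)\,q_t|f'|^2dA$. Differentiating in $t$, we get
\[
r_t(z)=-\int\frac{G(z,w)}{G(z)}\,\partial_tq_t(w)\,|f'(w)|^2\,dA(w).
\]
For $|z|\ge\frac34$ we have
\begin{equation}\label{3g}
\frac{G(z,w)G(w)}{G(z)}\le C\big(1+G(w)+G(z,w)\big).
\end{equation}
Indeed, if $1-|w|\le2(1-|z|)$, then $G(w)\le CG(z)$. Otherwise $G(z,w)\le C(1-|z|)/(1-|w|)$.

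The right side of \eqref{3g} is bounded in $L^2(|f'|^2dA)$, uniformly in $z$. To see this, note that the norm of $G(z,\cdot)$ is at most $\int_0^\infty q^U_{2s}(x,x)^{1/2}ds$ with $x=f(z)$. Moreover $q^U_{2s}(x,x)\le Cs^{-1}e^{-cs}$, by the Faber--Krahn inequality.

The measure $|f'|^2dA$ is finite. So by \eqref{harn} and \eqref{3g}, the integrands in the formula for $r_t(z)$ are uniformly integrable. As $z\to\zeta\in\T$, the quotient $G(z,w)/G(z)$ tends to $P(w,\zeta)=(1-|w|^2)/|\zeta-w|^2$. Hence $r_t$ extends continuously to $\overline\D$, with
\[
r_t(\zeta)=-\int P(\cdot,\zeta)\,\partial_tq_t\,|f'|^2\,dA.
\]
Differentiating \eqref{mart} identifies this function as the joint density of $(\zeta_U,\tau_U)$. Joint continuity follows because $|\partial_tr_t|\le C$ locally uniformly in $t$. This proves part 1.

Since $P(w,\zeta)G(w)\le C(1+G(w))$, the conditional mean
\[
\E(\tau_U\mid\zeta_U=\zeta)=\int P(\cdot,\zeta)\,G\,|f'|^2\,dA
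\]
is bounded. By Markov's inequality there is $t_0$ with $\int_0^{t_0}r_s(\zeta)\,ds\ge\frac12$ for almost every $\zeta$. Part 2 follows from \eqref{harn2} and continuity.

Under the hypothesis of part 3, \eqref{harn} shows that $\Delta q_t=2|f'|^2\partial_tq_t$ is bounded in $\D$. Since $q_t$ vanishes on $\T$, we get $q_t\in C^{1,1/2}(\overline\D)$. Dividing by $G$ gives part 3.
\end{proof}

\begin{proof}[Proof of Proposition \ref{light}]
Put $x=f(\zeta)$, $b=\zeta f'(\zeta)$ and $\kappa=\kappa(\zeta)$. Then $\rho(\zeta)=|x|$ and $\Re(\bar xb)=|x|^2\kappa$. The function $W_t=\int_0^tq_s\,ds$ satisfies $\Delta W_t=2|f'|^2q_t$ away from $0$. On the half-disc $\{|w|\le1,\ \Re w\ge0\}$ define
\[
\Omega_t(w)=t^{-1}e^{|x|^2/2t}\,W_t(\zeta e^{-tw}),\qquad x_t=f(\zeta e^{-tw})=x-tbw+o(t).
\]
Since $G(\zeta e^{-tw})=t\,\Re w/\pi$, part 1 of Proposition \ref{dens} gives
\begin{equation}\label{normal}
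e^{|x|^2/2t}H_t(\zeta)=\pi\,\frac{\partial\Omega_t}{\partial\,\Re w}(0).
\end{equation}

Let $\Pi(s,x_t)$ be the probability that a Brownian bridge of duration $s$ from $x_t$ to $0$ stays in $U$. Then
\[
W_t(\zeta e^{-tw})=\int_0^t\frac{e^{-|x_t|^2/2s}}{2\pi s}\,\Pi(s,x_t)\,ds.
\]
Without the factor $\Pi$, this integral is asymptotic to $t\,e^{-|x_t|^2/2t}/(\pi|x|^2)$, and its mass concentrates where $s/t\to1$. Using $\Pi\le1$, we see that $\Omega_t$ and $\Delta\Omega_t$ stay uniformly bounded as $t\to0$. Also $\Omega_t=0$ on $\Re w=0$. So the family $\Omega_t$ is precompact in $C^1$ on a smaller closed half-disc, and it suffices to find its pointwise limit.

Fix $w$ with $\Re w>0$, and let $t\to0$ with $s\le t$ and $s/t\to1$. Write the bridge as
\[
Y_v=(1-v/s)\,x_t+B_v-(v/s)B_s,\qquad0\le v\le s.
\]
On each interval $0\le v\le M$, the process $(Y_{t^2v}-x)/t$ converges in law to $-bw-vx+B_v$. Under the same scaling, the local side at $\zeta$ converges to the half-plane $\{\xi:\Re(\bar b\xi)<0\}$. The limit process crosses the boundary line as soon as it touches it. Hence the probabilities of surviving up to time $Mt^2$ converge to the corresponding probability for the half-plane.

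Because $\zeta\in E$, there is $\delta>0$ such that
\[
\{(1-c)x+\xi:\ 0<c\le1,\ |\xi|\le\delta c\}\subset U.
\]
Take $c=v/s$ with $v\ge Mt^2$. For large $M$ we have $|x_t-x|\le\delta c/3$. By Brownian scaling, the probability that $Y_v\notin U$ for some $v\ge Mt^2$ is therefore at most
\[
\Pb\big(|B_s|>\delta/3\big)+\Pb\Big(\sup_{v\ge M}|B_v|/v>\delta/3\Big).
\]
This tends to $0$ as $t\to0$ and then $M\to\infty$.

The limit process starts at distance $|b|\,\Re w$ from the line and drifts away from it at speed $|x|^2\kappa/|b|$. Thus $\Pi(s,x_t)\to1-e^{-2|x|^2\kappa\Re w}$, and
\[
\Omega_t(w)\longrightarrow\frac{e^{\Re(\bar xbw)}}{\pi|x|^2}\Big(1-e^{-2|x|^2\kappa\Re w}\Big).
\]
The normal derivative of this limit at $0$ is $2\kappa/\pi$. The result follows from \eqref{normal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{shadow}]
Put $\Gamma=\int_0^\infty e^{-\nu^2t/2}q_t\,dt$. It solves $\Delta\Gamma=\nu^2|f'|^2\Gamma$ in $\D\setminus\{0\}$ and vanishes on $\T$. So it is $C^1$ up to $\T$, where $\psi_\nu=\pi|\nabla\Gamma|$. Comparison with the free resolvent, given by the Bessel function $K_0$, yields
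\begin{equation}\label{free}
\Gamma\le\pi^{-1}K_0(\nu|f|)\le C(\nu|f|)^{-1/2}e^{-\nu|f|}.
\end{equation}

Let $\beta\in C^1_c(\Theta)$ with $0\le\beta\le1$, and let
\[
\Sigma=E\cup\{f^{-1}(su):u\in\Theta,\ 0<s<\ell(u)\}.
\]
The set $\Sigma$ is open in $\overline\D$, and its part over $\operatorname{supp}\beta$ is closed in $\overline\D\setminus\{0\}$. Hence $\tilde\beta=\beta(f/|f|)\mathbf 1_\Sigma$ is $C^1$ on $\overline\D\setminus\{0\}$.

Fix $a>0$ with $D(0,3a)\subset U$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $[0,a]$ and to $1$ on $[2a,\infty)$. Put
\[
\phi=\chi(|f|)(1-\tilde\beta),\qquad v=e^{\nu\rho}\Gamma.
\]
Multiply the equation for $\Gamma$ by $\phi^2e^{2\nu\rho}\Gamma$ and integrate by parts. Since $|\nabla\rho|\le|f'|$, we get
\begin{align*}
\int|\nabla(\phi v)|^2dA
&=\int\Big(|\nabla(\phi e^{\nu\rho})|^2-\nu^2|f'|^2\phi^2e^{2\nu\rho}\Big)\Gamma^2\,dA\\
&\le\int v^2\Big(|\nabla\phi|^2+2\nu\phi\,\nabla\phi\cdot\nabla\rho\Big)dA.
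\end{align*}
The set $\{\nabla\phi\ne0\}$ lies in the open set $\Sigma\cup\{|f|<3a\}$, on which $\rho=|f|$. It also lies in $\{|f|\ge a\}$. So $v^2\le C/\nu$ there, by \eqref{free}. Conformality gives $\nabla\tilde\beta\cdot\nabla|f|=0$, and hence
\[
\phi\,\nabla\phi\cdot\nabla\rho=(\chi\chi')(|f|)\,(1-\tilde\beta)^2\,|f'|^2.
\]
Passing to polar coordinates in $U$, we obtain
\begin{equation}\label{energy}
\int|\nabla(\phi v)|^2dA\le\frac{C_\beta}\nu+C\int_\T(1-\beta)^2d\sigma,
\end{equation}
where $C$ does not depend on $\beta$.

As $f'$ is bounded, the boundary gradient estimate at scale $1/\nu$ gives
\[
|\nabla\Gamma(\zeta)|^2\le C\nu^4\int_{\D\cap D(\zeta,1/\nu)}\Gamma^2\,dA\qquad(\zeta\in\T).
\]
On $\D\cap D(\zeta,1/\nu)$, the function $\nu\rho$ has bounded oscillation. If $\phi(\zeta)=1$, then $\phi\ge\frac12$ on this set once $\nu$ is large in terms of $\beta$. Integrate over such $\zeta$, and apply Poincar\'e's inequality along radii to $\phi v$, which vanishes on $\T$. This gives
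\[
\int_{\T\cap\{\phi=1\}}e^{2\nu\rho}\psi_\nu^2\,d\sigma
\le C\nu^3\int_{|z|>1-1/\nu}(\phi v)^2dA\le C\nu\int|\nabla(\phi v)|^2dA.
\]
Taking $\beta=0$ in \eqref{energy} proves the first assertion. For every $\beta$ we have $\phi=1$ on $\T\setminus E$. Since $\Theta$ is open and has full measure, $\int_\T(1-\beta)^2d\sigma$ can be made arbitrarily small. This proves the second assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{conv}]
Let $A_0$ bound the areas. Let $\mathcal K$ be the set of univalent maps on $\D$ with $f(0)=0$, $f'(0)=1$ and $\int|f'|^2dA\le A_0$. It is compact for locally uniform convergence.

Suppose that $f_n\to g$ in $\mathcal K$. Then $\int|f_n'-g'|^2G\,dA\to0$, because $G$ vanishes on $\T$ and the areas are bounded. As in \cite{BBH}, run one Brownian motion $B$ in $\D$, with exit point $\zeta$, and realize the exit pair of $f_n(\D)$ as
\[
\Big(f_n(\zeta),\ \int_0^{\tau_\D}|f_n'(B_s)|^2ds\Big).
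\]
By It\^o's isometry and the Cauchy--Schwarz inequality, these pairs converge in $L^2\times L^1$ to the pair associated with $g$.

From any starting point, the probability of surviving to time $t$ is at most $A_0/(2\pi t)$. The Markov property and the Burkholder--Davis--Gundy inequality therefore bound every moment of the exit pair, uniformly on $\mathcal K$. Hence $\Lambda_p(f_n(\D),g(\D))\to0$. The distribution functions of the exit times converge uniformly, since their limit is continuous. So the copulas converge as well.

Thus $f\mapsto f(\D)$ is continuous on $\mathcal K$ for the distance $\Lambda_p$, and $f\mapsto\mathcal C_{f(\D)}$ is weakly continuous. Both maps are injective, the second by Theorem \ref{main}. By compactness, both are homeomorphisms onto their images.
\end{proof}

\section{Conclusion and further directions}

For a simply connected domain of finite area, the dependence between exit position and exit time determines the whole shape. In particular, the plans behind the two exact formulas of \cite{B} have no analogue for other pairs of such domains, apart from rotated and reflected copies.

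\subsubsection*{Recovering a domain from ranks}

Take an infinite independent sample $(\zeta_i,\tau_i)$ of exits from a Jordan domain. Keep only the cyclic order of the positions and the order of the times. By the law of large numbers, these orders determine every $\zeta_i/\zeta_1$ and every $F_U(\tau_i)$, and hence the copula up to rotation. By Theorem \ref{main}, they almost surely determine the domain up to rotation and dilation. Our stability result, Corollary \ref{conv}, rests on compactness and gives no rate. It would be useful to know how many ranked exits are needed to reach a given accuracy in $\Lambda_p$.

\subsubsection*{Wider classes of plans and domains}

We have assumed that $S$ respects or reverses the cyclic order of the boundary. We do not know whether a merely measurable $S$ still forces the domains to be similar. Finite area is used in Proposition \ref{dens} and in Theorems \ref{mean} and \ref{reg}. We do not know whether Theorem \ref{main} holds for all proper simply connected domains.

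\end{document}
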